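# Consistent Reconstruction: Sharp Comparison of Limiting Error Moments

Claude

*Autonomous unpublished manuscript*

**Abstract** Lee, Powell and Whitehouse showed that the $p$th moment of the worst case error of consistent reconstruction from $N$ random measurements is $O(N^{-p})$. We determine how the best asymptotic constants in these bounds can depend on $p$, for sampling distributions that are admissible in their sense and have finite mean norm. As $N\to\infty$, a higher $L^p$ norm of the error exceeds a lower one by no more than it does in dimension one, and examples show that this is sharp in every dimension. The proof rests on a new dilation inequality for antipodally symmetric random coverings. We also characterize, up to absolute constants, all growth rates in $p$ that occur in a given dimension.

**Keywords** Consistent reconstruction • Moment comparison • Coverage processes • Poisson zero cell

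## 1 Introduction

Suppose that a signal $x\in\mathbb R^d$ is observed through the measurements

$$q_n=\langle x,\varphi_n\rangle+\epsilon_n,\qquad 1\le n\le N. \tag{1}$$

The known vectors $\varphi_n$ are copies of a random vector $\varphi$, whose law is called the sampling distribution. The noise terms $\epsilon_n$ are uniform on $[-\delta,\delta]$, and all of these variables are independent. Consistent reconstruction returns any point $\widetilde x$ that could have produced the data, so that $|\langle \widetilde x,\varphi_n\rangle-q_n|\le\delta$ for every $n$.

The mean squared error of this method was bounded in [13], and moments of every order were bounded in [12]. We ask how much larger a high moment can be than a low one, and which patterns of moment growth actually occur.

### 1.1 Worst case error

The largest error that a consistent estimate can make is

$$W_N=\sup\{\|u\| : |\langle u,\varphi_n\rangle-\epsilon_n|\le\delta \text{ for } 1\le n\le N\}, \tag{2}$$

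where $\|\cdot\|$ is the Euclidean norm. For a positive random variable $Y$ and $p\ne0$, we write $\|Y\|_p=(\mathbb E[Y^p])^{1/p}$.

Our benchmark is the case $d=1$, $\varphi=1$, see Example 2.1 in [13]. Here $NW_N/(2\delta)$ converges in distribution to the maximum $X$ of two independent standard exponential variables. Put $\gamma_p=\|X\|_p$. Then

$$\Pr[X\le r]=(1-e^{-r})^2,\qquad \gamma_p^p=\Gamma(p+1)(2-2^{-p})\quad\text{for } p>0. \tag{3}$$

### 1.2 Background

We use the hypotheses of [12], adding only that the mean norm is finite.

**Definition 1** A random vector $\varphi\in\mathbb R^d$ is *admissible* if $\varphi=a\psi$, where $a\ge0$ and $\psi\in\mathbb S^{d-1}$ are independent, and the following conditions hold:

- There are $\alpha\ge1$ and $0<s\le1$ such that
$$\Pr[|\langle u,\psi\rangle|\le t]\le\alpha t^s\quad\text{for all } u\in\mathbb S^{d-1},\ 0\le t\le1. \tag{4}$$
- Either $a\equiv1$ (the *unit-norm* case), or else $\sup_{t>0}t^{-1}\Pr[a\le t]<\infty$, $0<\Pr[a>1]<1$ and $\mathbb E[a]<\infty$.

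Standard Gaussian vectors and uniform vectors on the sphere are admissible. In the unit-norm case, Theorem 1 in [12] states that for $p\in\mathbb N$ and $N\ge(d+p)/s$,

$$\mathbb E[W_N^p]\le\frac{C'\delta^p}{(N+1)\cdots(N+p)}+C''\delta^p2^{-N}. \tag{5}$$

The constants are explicit, and $(C')^{1/p}$ grows like $p^2$ when $d,\alpha,s$ are fixed. For every admissible $\varphi$, Corollaries 1 and 2 in [12] give

$$\limsup_{N\to\infty}N^p\,\mathbb E[W_N^p]<\infty\quad\text{for all } p\in\mathbb N. \tag{6}$$

See [14, 16] for lower bounds on general estimators, and [16] for further upper bounds.

We shall see that the limits

$$M_p=\lim_{N\to\infty}(N/\delta)^p\,\mathbb E[W_N^p],\qquad p>0,$$

exist and are positive, so that only the constants can be improved. They are the moments of the radius $R$, measured from the origin, of the zero cell of a Poisson hyperplane tessellation. Poisson limits of this type are standard for bounded noise, e.g., [10]. For isotropic tessellations, the law of $R$ in the plane was found in [7], and its order of magnitude in high dimensions in [1].

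The best general comparison between the $M_p$ that we can extract from earlier work comes from reliability theory. Birnbaum, Esary and Marshall [4] proved that the lifetime $T$ of a monotone system of independent exponential components has the property that $-t^{-1}\ln\Pr[T>t]$ is nondecreasing. This is closely related to the Bollobás–Thomason threshold theorem [5], which was applied to random coverings in [8]. Since $R$ is a covering time, the result of [4] applies to it. By the moment inequalities in Chapter 4 of [3], it gives

$$M_p\le\Gamma(p+1)\,2^{-p/2}M_2^{p/2},\qquad p\ge2. \tag{7}$$

This argument makes no use of the symmetry of the noise.

### 1.3 Overview and main results

We prove three results about admissible sampling distributions.

1. Dimension one is extremal for the comparison of limiting moments (Theorem 1). In particular,
$$M_p\le\Gamma(p+1)(2-2^{-p})\left(\tfrac27\right)^{p/2}M_2^{p/2}\quad\text{for } p\ge2,\qquad M_1\ge\tfrac{3}{\sqrt{14}}\,M_2^{1/2}. \tag{8}$$
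This improves (7) by a factor that is exponential in $p$. Theorem 1 also gives a dimension-free quadratic bound on the lower tail of $R$, where [4] gives a linear one.

2. These constants cannot be improved in any dimension, even for unit-norm distributions. When the dimension may grow, every error law permitted by Theorem 1 is within a factor of two of a limit of actual error laws (Theorem 2).

3. Up to absolute constants, the functions $p\mapsto M_p^{1/p}$ on $[1,\infty)$ that occur in $\mathbb R^d$ are exactly the nondecreasing functions $\omega>0$ for which $\omega(p)/p$ is nonincreasing, and is constant for $p\ge d$ (Theorem 3).

Section 2 proves the inequality and Section 3 constructs the examples. Theorem 1 is an analogue, for the zero cell, of the Gaussian S-inequality of Latała and Oleszkiewicz [11]. There too, a dilation inequality with a one-dimensional extremal case yields optimal moment comparisons.

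## 2 Error moments: a sharp comparison

We first identify the limiting error. We then prove an inequality for random coverings of finite symmetric sets, from which Theorem 1 follows by approximation.

### 2.1 The limiting error

**Definition 2** Let $\nu$ be a finite even measure on $\mathbb S^{d-1}$ whose support spans $\mathbb R^d$. Let $(\theta_j,t_j)$, with $t_1<t_2<\cdots$, be the points of a Poisson process on $\mathbb S^{d-1}\times(0,\infty)$ of intensity $\nu\otimes dt$. Define

$$Z_\nu=\{u:\langle u,\theta_j\rangle\le t_j\text{ for all }j\},\qquad R_\nu=\max_{u\in Z_\nu}\|u\|. \tag{9}$$

The *limiting error* of an admissible vector $\varphi=a\psi$ is $R_\nu$, where $\nu$ is $\mathbb E[a]$ times the average of the laws of $\psi$ and $-\psi$.

Almost surely the $\theta_j$ are dense in the support of $\nu$, so $Z_\nu$ contains no ray. It is therefore a polytope with the origin in its interior, and

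$$\frac1{R_\nu}=\min_{\|u\|=1}\ \sup_j\frac{\langle u,\theta_j\rangle_+}{t_j}. \tag{10}$$

The intersection of $k$ independent copies of $Z_\nu$ has the law of $k^{-1}Z_\nu$. Hence $\Pr[R_\nu>kr]\le\Pr[R_\nu>r]^k$, and $R_\nu$ has an exponentially decaying tail.

**Lemma 1** *Let $\varphi$ be admissible, with limiting error $R$. Then $NW_N/\delta\to R$ in distribution, and $M_p=\mathbb E[R^p]$ for all $p>0$.*

*Proof* Write $\epsilon_n=-\sigma_n\delta(1-U_n)$, where the $\sigma_n$ are fair signs and the $U_n$ are uniform on $[0,1]$, all independent. The $n$th constraint in (2) becomes

$$-\delta(2-U_n)\le a_n\langle u,\sigma_n\psi_n\rangle\le\delta U_n.$$

Since $2-U_n\ge1$,

$$V_N\le\frac{\delta}{W_N}\le\max\Big\{V_N,\max_{n\le N}a_n\Big\},\qquad\text{where } V_N=\min_{\|u\|=1}\max_{n\le N}\frac{a_n\langle u,\sigma_n\psi_n\rangle_+}{U_n}. \tag{11}$$

As $\mathbb E[a]<\infty$, we have $N^{-1}\max_{n\le N}a_n\to0$ in probability.

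Put $T_n=NU_n/a_n$. Then $N\Pr[T_n\le t]=\mathbb E[\min\{N,ta\}]\to t\,\mathbb E[a]$. For each fixed $k$, the order statistics $T_{(1)},\dots,T_{(k+1)}$ therefore converge jointly in distribution to $t_1,\dots,t_{k+1}$. The corresponding directions $\sigma_n\psi_n$ are independent of them and are distributed like the $\theta_j$. Retaining only the first $k$ ordered terms changes $V_N/N$ by at most $1/T_{(k+1)}$, and changes (10) by at most $1/t_{k+1}$. Letting $N\to\infty$ and then $k\to\infty$ shows that $V_N/N\to1/R$ in distribution. The moments converge by (6) and uniform integrability. ∎

The next lemma shows that $M_p$ is the smallest possible leading constant in a bound like (5) with an exponentially small remainder.

**Lemma 2** *If $\varphi$ is unit-norm and admissible, and $p\in\mathbb N$, then*

$$\delta^{-p}\,\mathbb E[W_N^p]=\frac{M_p}{(N+1)\cdots(N+p)}+O(e^{-cN})\quad\text{as }N\to\infty, \tag{12}$$

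*where $c>0$ and the implied constant depend on $p$ and on the sampling distribution.*

*Proof* The $t_j$ now have rate one. We may realize the order statistics of the $U_n$ as $(t_j/t_{N+1})_{j\le N}$, with directions $\theta_j$. Then $W_N$ is independent of $t_{N+1}$. Terms with $j>N$ contribute at most $1/t_{N+1}$ in (10), so (11) gives

$$t_{N+1}\min\{W_N/\delta,1\}=\min\{R,t_{N+1}\}.$$

Take $p$th moments and use $\mathbb E[t_{N+1}^p]=(N+1)\cdots(N+p)$. The probability

$$\Pr[W_N\ge\delta]=\Pr[R\ge t_{N+1}]\le\Pr[R\ge N/2]+\Pr[t_{N+1}\le N/2]$$

is exponentially small. By the Cauchy–Schwarz inequality and (6), removing the two truncations produces exponentially small errors. ∎

### 2.2 An auxiliary function

Let $L(y)=-\ln(1-y)$. For $0<y<1$ and $b\in\mathbb R$, define

$$\Psi(b,y^2)=\frac{L(y)}{y}\big(y^2+(1-2y)b\big). \tag{13}$$

Thus $\Psi(b,c)$ is affine in $b$, and

$$\Psi(y,y^2)=(1-y)L(y),\qquad\Psi(y^2,y^2)=2y(1-y)L(y). \tag{14}$$

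Let $\mathcal D=\{(b,c):0<c<1,\ c\le b\le\sqrt c\}$. By (14), setting $\Psi(1,1)=0$ extends $\Psi|_{\mathcal D}$ continuously. We write $\Psi_b,\Psi_c$ for the partial derivatives.

**Lemma 3** *Let $(b,c)\in\mathcal D$. Then $\Psi_c(b,c)\ge0$. Suppose that $k,l,m\ge0$, that $k\le b-c$, and that*

$$(\tilde b,\tilde c)=(b+k+l+m,\ c+2k+l)\in\mathcal D\cup\{(1,1)\}.$$

*Then*

$$\Psi(\tilde b,\tilde c)-\Psi(b,c)+\big(1-\Psi_b(b,c)\big)(\tilde b-b)\ \ge\ \Psi_c(b,c)\,(2k+m). \tag{15}$$

*Proof* Write $c=y^2$, $\tilde c=z^2$ and $L=L(y)$.

*Step 1.* We reduce (15) to two boundary cases. Define $w$ by

$$\frac{(1-y)L}{y}=1-2y+wy. \tag{16}$$

The power series of $L$ gives $w=2-\sum_{j\ge2}\frac{y^{j-2}}{j(j-1)}$, so $1\le w\le3/2$. Differentiating (13) gives

$$\Psi_c(b,c)=1-\kappa(b-c),\qquad\text{where }\kappa=\frac{w}{2y(1-y)}.$$

Since $b-c\le y(1-y)$, we obtain $\Psi_c\ge1-w/2>0$.

As $\Psi$ is affine in $b$, the left side of (15) minus the right side equals

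$$\Psi(\tilde b,\tilde c)-\Psi(\tilde b,c)+l-k+\kappa(b-c)(2k+m).$$

Here $l-k=z^2-y^2-3k$, and

$$(b-c)(2k+m)-k(2k+\tilde b-\tilde c)=(b-c-k)(k+m)\ge0.$$

It is thus enough to prove

$$F:=\Psi(\tilde b,z^2)-\Psi(\tilde b,y^2)+z^2-y^2-3k+\kappa k(2k+\tilde b-z^2)\ge0 \tag{17}$$

whenever $y\le z\le1$, $z^2\le\tilde b\le z$ and $0\le k\le\min\{y(1-y),(z^2-y^2)/2\}$. By continuity we may assume $z<1$. Since $F$ is affine in $\tilde b$, only the cases $\tilde b=z^2$ and $\tilde b=z$ need to be checked.

Define $\rho,\tau,\sigma,\eta$ by

$$\rho=z-y=\tau(1-y),\qquad k=\sigma y(1-y),\qquad\eta=\sigma-\tau.$$

Then $0\le\tau<1$ and $\kappa k=w\sigma/2$. The restrictions on $k$ become

$$\sigma\ge0,\qquad\eta\le1-\tau,\qquad2y\eta\le\tau\rho. \tag{18}$$

Moreover, $1-z=(1-y)(1-\tau)$, so $L(z)=L+L(\tau)$.

*Step 2.* Let $\tilde b=z^2$. By (13) and (14),

$$\frac F{1-y}=2z(1-\tau)L(\tau)-\tau^2\,\frac{(1-y)L}{y}+\tau(y+z)-3y\sigma+wy\sigma^2.$$

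Using (16) and $L(\tau)\ge\tau$ gives

$$\frac F{1-y}\ge\tau(1-\tau)(y+2\rho)-y\eta\big(3-w(2\tau+\eta)\big).$$

If $\eta\le0$, the right side is nonnegative because $w\le3/2$. If $\eta>0$, then $w\ge1$ and (18) give

$$y\eta\big(3-w(2\tau+\eta)\big)\le3y\eta(1-\tau)+y\tau\eta\le\tau(1-\tau)\left(\tfrac32\rho+y\right).$$

So $F\ge0$ in both cases.

*Step 3.* Let $\tilde b=z$. By (13) and (14),

$$\frac F{1-y}=(1-\tau)L(\tau)-\tau\,\frac{(1-y)L}{y}+\tau(y+z)-3y\sigma+wy\sigma^2+\frac w2\,\sigma z(1-\tau).$$

Using (16), $L(\tau)\ge\tau+\tau^2/2$ and $\tau=\rho+\tau y$ gives

$$\frac F{1-y}\ge\frac{\tau(1-\tau)}2(2+\tau-w)\,y+\frac{1-\tau}2(\tau+w\sigma)\,\rho-y\eta\left(3-w\Big(\frac{1+3\tau}2+\eta\Big)\right). \tag{19}$$

If $\eta\le0$, all three terms contribute nonnegatively. If $\eta>0$, then (18) gives $\tau>0$ and $\rho\ge2y\eta/\tau$. Substituting this bound into (19) yields

$$\frac F{y(1-y)}\ge\frac{\tau(1-\tau)}2(2+\tau-w)+\left(\frac{w(3+\tau)}2-2-\tau\right)\eta+\frac{w\eta^2}\tau.$$

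The right side is affine in $w$, so we check $w=3/2$ and $w=1$. For $w=3/2$, the coefficient of $\eta$ is $(1-\tau)/4$ and every term is nonnegative. For $w=1$, the right side equals

$$\frac{1+\tau}2\big(\tau(1-\tau)-\eta\big)+\frac{\eta^2}\tau.$$

This is nonnegative if $\eta\le\tau(1-\tau)$. Otherwise the second term is at least $\eta(1-\tau)$, while the first is at least $\tau(1-\tau)-\eta\ge-\eta(1-\tau)$, by (18). This proves (17). ∎

### 2.3 Antipodal coverage problems

Let $D=-D$ be a nonempty finite subset of $\mathbb R^d\setminus\{0\}$. Suppose that the subsets $H\subset D$ arrive according to independent Poisson processes with finite rates $\lambda_H\ge0$, and assume:

- $\lambda_{-H}=\lambda_H$ for every $H$.
- $\lambda_H=0$ unless $H\cap(-H)=\emptyset$.
- Every point of $D$ lies in some $H$ with $\lambda_H>0$.

For $A\subset D$, let $b_A(t)$ be the probability that the sets which have arrived by time $t$ cover $A$. Put $c_A=b_{A\cup(-A)}$.

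Our interest is in $b_D$. However, the uncovered set stops being symmetric as soon as one set arrives, so we need a statement about every $A$. The second variable of $\Psi$ records how much symmetry remains. The strategy of propagating a pointwise inequality along a Markov semigroup is familiar from [2].

**Lemma 4** *For all $A\subset D$ and $t>0$,*

$$t\,b_A'(t)\ge\Psi\big(b_A(t),c_A(t)\big). \tag{20}$$

*Consequently, if $b_D(t)=(1-e^{-\Lambda_D(t)})^2$ with $\Lambda_D\ge0$, then $\Lambda_D(t)/t$ is nondecreasing.*

*Proof* *Step 1.* We compute the derivative of $b_A$ and bound that of $c_A$. Coverage events are increasing functions of independent arrivals, and $b_{-A}=b_A$. Harris's inequality [9] therefore gives $b_A^2\le c_A\le b_A$. Thus $(b_A,c_A)\in\mathcal D$ if $A\neq\emptyset$, while $(b_\emptyset,c_\emptyset)=(1,1)$. Conditioning on an initial time interval gives

$$b_A'=\sum_H\lambda_H\,(b_{A\setminus H}-b_A). \tag{21}$$

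Fix $t>0$ and $A\ne\emptyset$. Let $\mathcal B$ be the event that $A$ is covered at time $t$. Let $\mathcal E_H$ be the event that $A\setminus H$ is covered but $A$ is not. Define $\mathcal B^*$ and $\mathcal E_H^*$ in the same way, using the sets $-A$ and $-(A\setminus H)$. Put

$$k_H=\Pr[\mathcal E_H\cap\mathcal B^*],\qquad l_H=\Pr[\mathcal E_H\cap\mathcal E_H^*],\qquad m_H=\Pr[\mathcal E_H\setminus(\mathcal B^*\cup\mathcal E_H^*)].$$

Negating all arriving sets preserves probabilities and exchanges starred and unstarred events. Hence

$$b_{A\setminus H}=b_A+k_H+l_H+m_H,\qquad c_{A\setminus H}=c_A+2k_H+l_H,\qquad k_H\le b_A-c_A. \tag{22}$$

If $\lambda_H>0$, then $(A\setminus H)\cup(A\setminus(-H))=A$. It follows that $\mathcal B^*$, $\mathcal E_H^*$ and $\mathcal E_{-H}^*$ are pairwise disjoint. The event that $(A\cup(-A))\setminus H$ is covered is $(\mathcal B\cup\mathcal E_H)\cap(\mathcal B^*\cup\mathcal E^*_{-H})$. Its probability is

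$$c_A+k_H+k_{-H}+\Pr[\mathcal E_H\cap\mathcal E^*_{-H}]\le c_A+k_H+k_{-H}+m_H.$$

Applying (21) to $A\cup(-A)$ and using $\lambda_{-H}=\lambda_H$, we obtain

$$c_A'\le\sum_H\lambda_H(2k_H+m_H). \tag{23}$$

*Step 2.* Let $G_A=t\,b_A'-\Psi(b_A,c_A)$. We prove $G_A\ge0$ by induction on $|A|$, starting from $G_\emptyset=0$. For $A\neq\emptyset$, use (21), (23) and $\Psi_c\ge0$ to get

$$G_A'\ge\sum_H\lambda_H\Big[t\,b'_{A\setminus H}-t\,b_A'+(1-\Psi_b)(b_{A\setminus H}-b_A)-\Psi_c\,(2k_H+m_H)\Big],$$

where $\Psi_b,\Psi_c$ are evaluated at $(b_A,c_A)$. By (22) and Lemma 3, the bracket is at least $G_{A\setminus H}-G_A$. The induction hypothesis now gives

$$G_A'\ge-\beta\,G_A,\qquad\text{where }\beta=\sum_{H\cap A\ne\emptyset}\lambda_H.$$

So $e^{\beta t}G_A(t)$ is nondecreasing. As $t\to0$, we have $b_A,c_A\to0$, and hence $G_A\to0$. This proves (20).

*Step 3.* For $A=D$ we have $b_D=c_D=y^2$, where $\Lambda_D=L(y)$. By (14), inequality (20) reads $2tyy'\ge2y(1-y)L(y)$. This is the same as $t\Lambda_D'\ge\Lambda_D$. ∎

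### 2.4 Moment comparison

We can now prove the first main result.

**Theorem 1** *Let $R=R_\nu$ be as in Definition 2; in particular, $R$ may be the limiting error of any admissible sampling distribution. Define $\Lambda\ge0$ by*

$$\Pr[R\le r]=\big(1-e^{-\Lambda(r)}\big)^2. \tag{24}$$

*Then $\Lambda(r)/r$ is nondecreasing on $(0,\infty)$. Moreover, for all nonzero $p,q$ with $-2<q<p$,*

$$\|R\|_p\le\frac{\gamma_p}{\gamma_q}\,\|R\|_q. \tag{25}$$

*Proof* *Step 1.* As in [13], we express the error through a covering of the sphere. Let $D=-D$ be a nonempty finite subset of $\mathbb S^{d-1}$, and let $R_D=\max\{r:rD\cap Z_\nu\ne\emptyset\}$. Put

$$H(\theta,t)=\{u\in D:\langle u,\theta\rangle>t\}.$$

Then $R_D<r$ exactly when the sets $H(\theta_j,t_j/r)$ cover $D$. The points $(\theta_j,t_j/r)$ form a Poisson process of intensity $r\,\nu\otimes dt$. Therefore $\Pr[R_D<r]=b_D(r)$ for the rates

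$$\lambda_H=(\nu\otimes dt)\{(\theta,t):H(\theta,t)=H\}\quad(H\ne\emptyset),\qquad\lambda_\emptyset=0.$$

The three assumptions of Section 2.3 hold because $\nu$ is even, $t>0$, and the support of $\nu$ spans $\mathbb R^d$. Since $b_D$ is continuous, also $\Pr[R_D\le r]=b_D(r)$.

Let $D$ increase along a sequence with dense union. The radial function of $Z_\nu$ is continuous, so $R_D\uparrow R$. Thus $\Lambda_D\to\Lambda$ pointwise, and Lemma 4 proves the first claim.

*Step 2.* We deduce (25) by the usual single-crossing argument, cf. [3, 11]. Step 1 shows that $\Lambda(r)=O(r)$ near zero, so $R$ has finite moments of all orders greater than $-2$. Let $Y$ be the positive multiple of $X$ with $\|Y\|_q=\|R\|_q$, and set

$$\Delta(r)=\Pr[Y\le r]-\Pr[R\le r].$$

By (3) and Step 1, there is $r_0\in[0,\infty]$ such that $\Delta\ge0$ on $(0,r_0)$ and $\Delta\le0$ on $(r_0,\infty)$. The choice of $Y$ means that $\int_0^\infty r^{q-1}\Delta(r)\,dr=0$. If $r_0\in\{0,\infty\}$, then $R$ and $Y$ have the same law. Otherwise,

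$$\frac{\mathbb E[R^p]-\mathbb E[Y^p]}p=\int_0^\infty r^{p-1}\Delta(r)\,dr=\int_0^\infty r^{q-1}\big(r^{p-q}-r_0^{p-q}\big)\Delta(r)\,dr\le0.$$

For either sign of $p$, this gives $\|R\|_p\le\|Y\|_p$, which is (25). ∎

The proof applies without change when $R_\nu$ is defined using any other norm, by taking $D$ in the unit sphere of that norm.

**Corollary 1** *Let $\varphi$ be admissible, with limiting error $R$.*

*(i) If $0<q<p$, then $M_p^{1/p}\le(\gamma_p/\gamma_q)M_q^{1/q}$. In particular, (8) holds.*

*(ii) If $\varphi$ is unit-norm and $1\le q<p$ are integers, then $\|W_N\|_p\le(\gamma_p/\gamma_q)\|W_N\|_q$ for all $N\ge N_0$, where $N_0$ depends on $p$ and on the sampling distribution.*

*(iii) If $r>0$ and $\Pr[R\le r]\le1/2$, then $\Pr[R\le tr]\le1.51\,t^2$ for $0<t\le1$.*

*Proof* Part (i) combines Lemma 1 with (25). For (ii), Lemma 2 gives

$$\|W_N\|_p=\frac{\delta\,\|R\|_p}{N+(p+1)/2+O(1/N)}.$$

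For large $N$, this denominator exceeds the corresponding one for $q$, and (25) applies. For (iii), note that $\Lambda(r)\le L(2^{-1/2})<1.228$ and $\Pr[R\le tr]\le\Lambda(tr)^2\le t^2\Lambda(r)^2$. ∎

## 3 Error moments: extremal sampling distributions

This section constructs sampling distributions with prescribed limiting behavior. They show that the constants in Section 2 are optimal, and that every intermediate growth rate occurs.

### 3.1 Sampling distributions built from parallel paths

Consider two vertices joined by $J$ disjoint paths, where path $i$ has $k_i\ge1$ edges. Give each edge $e$ a rate $\lambda_e>0$ and a length $\xi_e/\lambda_e$, where the $\xi_e$ are independent standard exponential variables. The distance between the two vertices is

$$T=\min_{1\le i\le J}\ \sum_{e\in\text{path }i}\frac{\xi_e}{\lambda_e}. \tag{26}$$

**Lemma 5** *Let $T'$ be an independent copy of $T$, and let $d\ge\sum_ik_i$. There is a sequence of admissible sampling distributions on $\mathbb R^d$, each satisfying (4) with $s=1$ and its own $\alpha$, whose limiting errors converge in distribution to $\max\{T,T'\}$. All moments of order greater than $-2$ converge as well.*

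*Proof* *Step 1.* We first construct a discrete measure $\nu$. Let $I$ consist of the edges together with $d-1-\sum_i(k_i-1)$ extra indices, each with rate $\lambda_e=1$. Let $V\subset\mathbb R^I$ be the space of vectors $v$ for which $\sum_{e\in\text{path }i}v_e$ does not depend on $i$. Call this common value $\ell(v)$. Then $\dim V=d$. For $\eta>0$, identify $V$ isometrically with $\mathbb R^d$ using the Euclidean norm

$$\|v\|^2=\ell(v)^2+\eta^2\sum_{e\in I}v_e^2.$$

Each coordinate has the form $v_e=\langle v,f_e\rangle$ with $f_e\ne0$, and the $f_e$ span. Let $\nu$ be the sum over $e$ of the measures that put mass $\lambda_e\|f_e\|$ at each of the two points $\pm f_e/\|f_e\|$.

Only the nearest hyperplane coming from each of these masses matters. Hence

$$Z_\nu=\{v\in V:-\xi_e'/\lambda_e\le v_e\le\xi_e/\lambda_e\text{ for all }e\in I\},$$

where all $\xi_e,\xi_e'$ are independent standard exponential variables. A number belongs to $\ell(Z_\nu)$ exactly when it is an attainable sum along every path, so $\ell(Z_\nu)=[-T',T]$. Therefore $R_\nu\to\max\{T,T'\}$ almost surely as $\eta\to0$.

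*Step 2.* Next we make the distribution admissible. If $d\ge2$, replace each $\theta_j$ by an independent uniform point of the cap $\{\theta\in\mathbb S^{d-1}:\|\theta-\theta_j\|\le\zeta\}$. By (10), this changes $1/R_\nu$ by at most $\zeta/t_1$, which tends to zero with $\zeta$. (See [6] for a general study of such perturbations.) The new directional law is even and has a bounded density. It satisfies (4) with $s=1$, by Examples 5.1 and 5.2 in [13]. If $d=1$, no change is needed.

Let $\psi$ have this law, and let $a$ be exponential with mean $\nu(\mathbb S^{d-1})$. Then $a\psi$ is admissible, and its limiting error is the perturbed radius. Letting $\zeta\to0$ and then $\eta\to0$ gives a sequence $R^{(j)}$ that converges as required.

*Step 3.* The limit is almost surely positive and finite. So there are $r_1,r_2>0$ with

$$\Pr[R^{(j)}\le r_1]\le\tfrac12\le\Pr[R^{(j)}\le r_2]$$

for all large $j$. Theorem 1 then gives a quadratic bound on the lower tails and an exponential bound on the upper tails, uniformly in these $j$. The moments converge by uniform integrability. ∎

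### 3.2 Attainable error laws

Our second main result is a converse to Theorem 1. Its second part is in the spirit of the closure theorem for monotone systems in [4].

**Theorem 2** *(i) For every $d\ge1$ and all nonzero $p,q$ with $-2<q<p$,*

$$\sup\frac{\|R\|_p}{\|R\|_q}=\frac{\gamma_p}{\gamma_q},$$

*where the supremum is over the limiting errors of admissible unit-norm distributions on $\mathbb R^d$.*

*(ii) Let $\Lambda:[0,\infty)\to[0,\infty)$ be convex and not identically zero, with $\Lambda(0)=0$. Then the law (24) is a weak limit of limiting errors of admissible sampling distributions, whose dimensions may grow.*

*(iii) Let $Y>0$ have distribution function $(1-e^{-\Lambda})^2$, where $\Lambda\ge0$ is finite and $\Lambda(r)/r$ is nondecreasing. Then such a weak limit $Y^*$ can be coupled with $Y$ so that $Y\le Y^*\le2Y$.*

*Proof* For (i), the upper bound is (25). For the lower bound, apply Lemma 5 to a single edge of rate one, for which $\max\{T,T'\}$ has the law of $X$. Replacing $a\psi$ by $\psi$ only rescales the limiting error, so the examples may be taken unit-norm.

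For (ii), piecewise linear approximation reduces the claim to finite sums $\Lambda(r)=\sum_i\lambda_i(r-r_i)_+$, with $\lambda_i>0$ and $r_i\ge0$. The variable $T=\min_i(r_i+\xi_i/\lambda_i)$ satisfies $\Pr[T>r]=e^{-\Lambda(r)}$, so $\max\{T,T'\}$ has the law (24). Each $r_i>0$ is the limit in probability, as $k\to\infty$, of a sum of $k$ independent exponential variables of rate $k/r_i$. Thus $T$ is a limit of variables of the form (26), and Lemma 5 applies.

For (iii), the function $\Lambda^*(r)=\int_0^r\Lambda(t)\,t^{-1}dt$ is convex and satisfies $\Lambda(r/2)\le\Lambda^*(r)\le\Lambda(r)$. Apply (ii) to $\Lambda^*$ and use the quantile coupling. ∎

**Example 1** The conclusion of Theorem 1 cannot be strengthened to convexity of $\Lambda$. If $\nu_1$ and $\nu_2$ live on orthogonal complementary subspaces, then $Z_{\nu_1+\nu_2}$ is a product of independent cells. Use the construction in Lemma 5 for a single edge of rate one in the first subspace, and for a path of $k$ edges of rate $k$ in the second. Smoothing as before and letting $k\to\infty$ shows that $\sqrt{X^2+1}$ is a weak limit of limiting errors. For this law, $\Lambda(r)=\sqrt{(r^2-1)_+}$. This function is not convex, so it is not a pointwise limit of convex functions.

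### 3.3 Attainable moment growth in a fixed dimension

Fixing the dimension imposes one further restriction: $\|R\|_p$ must grow linearly once $p\ge d$. To see this, we use a weighted form of the classical vertex count for the zero cell, see Section 10.4 in [15].

**Lemma 6** *For $R=R_\nu$ in dimension $d$, and all $p\ge1$,*

$$\frac{\|R\|_d}{d}\le2\pi e\,\frac{\|R\|_p}{p}. \tag{27}$$

*Proof* Let $h(u)=\int\langle u,\theta\rangle_+\,d\nu(\theta)$, and let $h_0>0$ be its minimum on $\mathbb S^{d-1}$. Since $\Pr[u\in Z_\nu]=e^{-h(u)}$, we have $\Pr[R\ge r]\ge e^{-h_0r}$. Hence

$$h_0\|R\|_p\ge\Gamma(p+1)^{1/p}\ge p/e.$$

It remains to show that $h_0\|R\|_d\le2\pi d$.

The function $h$ is the support function of a symmetric zonoid $\Pi$, whose volume is

$$\operatorname{vol}(\Pi)=\frac1{d!}\int|\det(\theta_1,\dots,\theta_d)|\,d\nu^d.$$

Each vertex of $Z_\nu$ lies on $d$ hyperplanes with linearly independent normals, and $R$ is attained at a vertex. The Mecke formula and the substitution $t_i=\langle u,\theta_i\rangle$ give

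$$h_0^d\,\mathbb E[R^d]\le\frac1{d!}\iint|\det(\theta_1,\dots,\theta_d)|\prod_{i=1}^d\mathbf 1_{\{\langle u,\theta_i\rangle>0\}}\;h(u)^de^{-h(u)}\,du\,d\nu^d.$$

As $\nu$ is even, the right side equals

$$2^{-d}\operatorname{vol}(\Pi)\int h(u)^de^{-h(u)}du=2^{-d}\operatorname{vol}(\Pi)\operatorname{vol}(\Pi^\circ)\,d\,(2d-1)!.$$

By the Blaschke–Santaló inequality, $\operatorname{vol}(\Pi)\operatorname{vol}(\Pi^\circ)\le\pi^d/\Gamma(1+d/2)^2\le(2\pi)^d/d!$. Therefore $h_0^d\,\mathbb E[R^d]\le\pi^d(2d-1)!/(d-1)!\le(2\pi d)^d$. ∎

Let $\Omega_d$ be the set of nondecreasing functions $\omega:[1,\infty)\to(0,\infty)$ such that $\omega(p)/p$ is nonincreasing, and is constant on $[d,\infty)$. Our last theorem shows that, up to constants, these are the only restrictions on moment growth.

**Theorem 3** *There is an absolute constant $C$ such that the following holds for all $d\ge1$. For every admissible sampling distribution on $\mathbb R^d$, there is $\omega\in\Omega_d$ with*

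$$C^{-1}\omega(p)\le M_p^{1/p}\le C\,\omega(p)\quad\text{for all }p\ge1. \tag{28}$$

*Conversely, for every $\omega\in\Omega_d$, some admissible sampling distribution on $\mathbb R^d$ satisfies (28).*

*Proof* *Step 1.* Given a sampling distribution with limiting error $R$, define

$$\omega(p)=p\,\inf\{\|R\|_q/q:1\le q\le\min\{p,d\}\}.$$

Clearly $\omega(p)/p$ is nonincreasing and is constant on $[d,\infty)$. To see that $\omega$ is nondecreasing, let $p<p'$ and $1\le q\le\min\{p',d\}$. If $q\le p$, then $p'\|R\|_q/q\ge\omega(p)$ by definition. If $q>p$, then $p'\|R\|_q/q\ge\|R\|_p\ge\omega(p)$. Thus $\omega\in\Omega_d$.

By (3), we have $p/e\le\gamma_p\le2p$ for $p\ge1$. So (25) gives $\|R\|_p\le2e\,\omega(p)$. In the other direction, $\omega(p)\le\|R\|_p$ for $p\le d$, and (27) gives $\omega(p)\le2\pi e\|R\|_p$ for $p\ge d$.

*Step 2.* For the converse, fix $\omega\in\Omega_d$ and put $\lambda(k)=k/\omega(k)$. Then $\lambda(k)$ is nondecreasing and $\lambda(k)/k$ is nonincreasing. Let $K=\lceil d/2\rceil$ and $k_1=1$. Given $k_i$, let $k_{i+1}$ be the least positive integer $k\le K$ with $\lambda(k)\ge2\lambda(k_i)$, and stop if there is none. Then $k_{i+1}\ge2k_i$, so $\sum_ik_i\le2K-1\le d$.

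In (26), let path $i$ have $k_i$ edges, each of rate $\lambda_i=\lambda(k_i)$. Then $T=\min_iS_i/\lambda_i$, where the $S_i$ are independent gamma variables of shape $k_i$ and rate one. We claim that

$$\omega(p)/17\le\|T\|_p\le8\,\omega(p)\quad\text{for }p=1,\dots,d. \tag{29}$$

For the upper bound, let $k=\min\{p,K\}\ge p/2$, and let $i$ be the last index with $k_i\le k$. Then $\lambda(p)\le2\lambda(k)\le4\lambda_i$. Since $\|S_i\|_p\le k_i+p-1\le2p$, we get $\|T\|_p\le2p/\lambda_i\le8\omega(p)$.

For the lower bound, put $r=\omega(p)/6$. The rates $\lambda_i$ with $k_i\le p$ sum to at most $2\lambda(p)$. Hence

$$\prod_{i:\,k_i\le p}\Pr[S_i>\lambda_ir]\ge e^{-2\lambda(p)r}=e^{-p/3}.$$

If $k_i>p$, then $\lambda_ir\le k_i/6$, and so

$$\Pr[S_i\le\lambda_ir]\le\frac{(k_i/6)^{k_i}}{k_i!}\le2^{-k_i}.$$

These $k_i$ are distinct and at least $2$, so the last probabilities sum to at most $1/2$. Thus $\Pr[T>r]\ge\frac12e^{-p/3}$, and $\|T\|_p\ge e^{-1/3}\omega(p)/12$. This proves (29).

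*Step 3.* We have $\|T\|_p\le\|\max\{T,T'\}\|_p\le2\|T\|_p$. By (29) and Lemma 5, some admissible distribution on $\mathbb R^d$ satisfies

$$\omega(p)/18\le M_p^{1/p}\le17\,\omega(p)\quad\text{for }p=1,\dots,d.$$

By Step 1, $M_p^{1/p}$ is comparable on all of $[1,\infty)$ to some $\widetilde\omega\in\Omega_d$. A function in $\Omega_d$ is determined within a factor of two by its values at $1,\dots,d$. Hence $\omega$ and $\widetilde\omega$ are comparable everywhere, with absolute constants, and (28) follows. ∎

For example, every power law $M_p^{1/p}\asymp p^\beta$ with $0\le\beta\le1$ occurs on the range $1\le p\le d$. Theorem 3 also describes all unit-norm distributions, up to a scale factor independent of $p$, because the radial variable $a$ enters the limiting error only through its mean.

Our comparison of moments concerns large $N$. We do not know whether the inequality in Corollary 1(ii) holds for every fixed spanning set $\{\varphi_n\}_{n=1}^N$, with the expectation taken over the noise alone.

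## References

1. F. Baccelli, E. O'Reilly, The stochastic geometry of unconstrained one-bit data compression. arXiv:1810.06095
2. D. Bakry, M. Ledoux, Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. Invent. Math. **123**, 259–281 (1996)
3. R.E. Barlow, F. Proschan, *Statistical Theory of Reliability and Life Testing* (Holt, Rinehart and Winston, New York, 1975)
4. Z.W. Birnbaum, J.D. Esary, A.W. Marshall, A stochastic characterization of wear-out for components and systems. Ann. Math. Stat. **37**, 816–825 (1966)
5. B. Bollobás, A. Thomason, Threshold functions. Combinatorica **7**, 35–38 (1987)
6. G. Bonnet, E. O'Reilly, B. Roy Choudhury, Wasserstein stability of the zero cell of a Poisson hyperplane tessellation under directional perturbations. arXiv:2608.13452
7. P. Calka, The distributions of the smallest disks containing the Poisson–Voronoi typical cell and the Crofton cell in the plane. Adv. Appl. Probab. **34**, 702–717 (2002)
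8. V. Falgas-Ravry, J. Larsson, K. Markström, Speed and concentration of the covering time for structured coupon collectors. arXiv:1601.04455
9. T.E. Harris, A lower bound for the critical probability in a certain percolation process. Proc. Camb. Philos. Soc. **56**, 13–20 (1960)
10. K. Knight, On the asymptotic distribution of the $L_\infty$ estimator in linear regression. Preprint (2020)
11. R. Latała, K. Oleszkiewicz, Gaussian measures of dilatations of convex symmetric sets. Ann. Probab. **27**, 1922–1938 (1999)
12. C.-H. Lee, A.M. Powell, J.T. Whitehouse, Consistent reconstruction: error moments and sampling distributions, in *Excursions in Harmonic Analysis, Volume 5*, ed. by R. Balan et al. (Birkhäuser, Cham, 2017)
13. A.M. Powell, J.T. Whitehouse, Error bounds for consistent reconstruction: random polytopes and coverage processes. Found. Comput. Math. **16**, 395–423 (2016)
14. S. Rangan, V.K. Goyal, Recursive consistent estimation with bounded noise. IEEE Trans. Inf. Theory **47**, 457–464 (2001)
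15. R. Schneider, W. Weil, *Stochastic and Integral Geometry* (Springer, Berlin, 2008)
16. Y. Yi, M. Neykov, Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630
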